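\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Shortest elastic paths between convex loops:\\ Smoothness and the formation of corners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For convex planar loops, the square root velocity distance is known to be a Wasserstein--Fisher--Rao distance between length measures. That distance is chordal: the interpolating curves need not be closed. We study shortest paths through closed curves, modulo translations and reparametrizations, for the elastic metrics $G^{a,b}$ with $\kappa=a^2/b^2\in(0,4]$. Between two ovals, that is, smooth convex loops of positive curvature, the shortest path is unique, convex, and smooth outside a closed null set of parameters. We show that full regularity depends on the metric. If $7/8<\kappa<3/2$, or if $\kappa$ is sufficiently small, any two ovals are joined by a smooth minimizing geodesic. For the square root velocity metric, $\kappa=4$, this is false: for every $k$ there is a nonempty open set of pairs of ovals whose shortest path has at least $k$ corners at every intermediate time. The positive result rests on Riccati inequalities in which the closure constraint excludes conjugate points. The negative one comes from polygons for which this constraint forces an edge to split and then merge again.
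\end{abstract}

\section{Introduction}
The Riemannian approach to shape analysis compares two closed planar curves by the cheapest deformation of one into the other. A standard way of measuring the cost is given by the elastic metrics $G^{a,b}$ of \cite{MSJ}, which weigh bending by $a^2$ and stretching by $b^2$. Up to a constant factor they are
\begin{equation}\label{eq:metric}
G^\kappa_c(w,w)=\int_{S^1}\Big(|(D_sw)^\perp|^2+\frac1\kappa|(D_sw)^\top|^2\Big)\dd s,\qquad \kappa=\frac{a^2}{b^2},
\end{equation}
where $s$ is arc length and $\perp,\top$ denote normal and tangential parts. Shape interpolation and statistics in tangent spaces both presuppose that two shapes are joined by a smooth minimizing geodesic. Since these metrics are incomplete, no general theorem provides one.

Two values of $\kappa$ have received most of the attention. For $\kappa=1$, parametrized closed curves of unit length are modelled on a Stiefel manifold \cite{YMSM}. For $\kappa=4$, the square root velocity (SRV) transformation makes the space of open curves flat, and closed curves form a nonlinear subset of it \cite{SKJJ}. Allowing the intermediate curves to open up gives a chordal distance, whose optimal reparametrizations have been studied in detail \cite{Bru,BCKKNP}. Much less is known when closure is enforced along the path; see the discussion of existence and smoothness in \cite[Section 3]{BBM}. The obstruction described there and in \cite[Section 4.2]{YMSM} is the collapse of an arc to a point, as happens when one curve has a fold that the other lacks.

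Convex loops have no folds, and they are determined by their length measures \cite{CP}. Cristinelli and Iglesias \cite{CI} proved that their chordal SRV distance is the Wasserstein--Fisher--Rao (WFR) distance between these measures, and that optimal reparametrizations exist for non-degenerate loops. Closure says that the length measure has vanishing first moment. Transport under this constraint was introduced in \cite{CP} for the Wasserstein metric and in \cite{BCNN} for WFR. The latter paper proves that minimizing paths of measures exist and leaves their finer properties open; an algorithm is given in \cite{NBNC}. Together, these results suggest that smooth convex loops might be a class on which the geodesic boundary value problem can always be solved smoothly.

\subsection*{Contribution and outlook}
We show that this is true for some elastic metrics and false for the SRV metric. Throughout, $0<\kappa\le4$, and an \emph{oval} is a smooth convex loop of positive curvature.

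The first main result, Theorem \ref{thm:smooth}, is global smooth solvability. There is $\kappa_0>0$ such that, for
\begin{equation}\label{eq:good}
\kappa\in(0,\kappa_0)\cup(7/8,\,3/2),
\end{equation}
any two ovals are joined by a unique minimizing geodesic, which is a smooth path of ovals. The competitors are all paths of closed curves, convex or not. No closeness or symmetry of the endpoints is assumed, and no explicit formula for geodesics is used.

The second main result, Theorem \ref{thm:corners}, is that this fails for $\kappa=4$ and for $\kappa$ slightly below $4$. For every $k$, there is a nonempty open set of pairs of ovals whose shortest SRV path has at least $k$ corners at all intermediate times. These ovals are joined by no smooth minimizing geodesic, although no arc collapses and the optimal reparametrization is bi-Lipschitz. This is an analogue, for elastic shapes, of the non-existence of smooth geodesics between K\"ahler metrics \cite{LV}.

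Both results build on Theorem \ref{thm:structure}: for every $\kappa\in(0,4]$, the shortest path between ovals is unique, convex, and smooth outside a closed null set. It is smooth everywhere if the endpoints are close to a common convex loop, or to two centrally symmetric ones (Corollary \ref{cor:local}). The two regimes also differ in the sparsity of polygonal solutions, a theme of \cite{CI}. Under \eqref{eq:good}, optimal interpolation of convex polygons with $n_0$ and $n_1$ edges uses at most $n_0+n_1$ edges, whereas for $\kappa=4$ this bound fails (Corollaries \ref{cor:sparse} and \ref{cor:nonsparse}).

We do not determine the exact set of $\kappa$ for which all shortest paths between ovals are smooth. The constant $\kappa_0$ is not explicit, and the values between the ranges above remain open. We also do not know whether corners persist when rotations are factored out.

Several tools are borrowed. Measures on paths, with a multiplier for the constraint, go back to Brenier \cite{Bre}. Homogeneous marginals and their rescaling come from \cite{LMS}, and calibrated curves and their non-crossing from Mather theory \cite{BB}. Almost everywhere smoothness and the role of the cut locus have counterparts for transport maps \cite{DF,LoV}. The ingredients specific to this paper are the Riccati inequalities of Section \ref{sec:riccati} and the edge splitting of Section \ref{sec:split}.

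\subsection*{Organization of the paper}
Section \ref{sec:pre} sets up the problem and its convex relaxation. Section \ref{sec:structure} reduces regularity to a property of an ordinary differential equation. Sections \ref{sec:smooth} and \ref{sec:corners} prove the two main results. The duality statement used throughout is proved in Appendix \ref{app}.

\subsection*{Notation and standing assumptions}
We identify $S^1$ with $\R/2\pi\mathbb Z$ and $\C$ with the Euclidean plane, and write $e=e^{i\theta}$, $e^\perp=ie^{i\theta}$. Curves are taken modulo translations. The length measure of a loop $c$ is the image of $|c'|\dd u$ under its tangent angle. A finite nonnegative measure $\mu$ on $S^1$ is \emph{centered} if $\int e\dd\mu=0$. It is \emph{non-degenerate} if it is centered and not concentrated on two antipodal points.

Convex loops are positively oriented and enclose a set with nonempty interior. Up to reparametrization, they correspond bijectively to non-degenerate measures \cite{CP,Sch}. Closeness of convex loops refers to the weak topology on length measures, and is implied by Hausdorff closeness \cite[Section 4.2]{Sch}. Ovals correspond to measures $\rho\dd\theta$ with $\rho$ smooth and positive, and they are dense. We parametrize them by the tangent angle, so that $c'(u)=\rho(u)e^{iu}$.

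The measures $\mu_0,\mu_1$ are always non-degenerate, with masses $L_0,L_1$. A dot denotes the derivative in the time $t\in[0,1]$.

\section{Preliminaries}\label{sec:pre}
\subsection{Paths of loops}
The SRV transform of $c$ is $z=c'/\sqrt{|c'|}$, so that $c'=F(z):=|z|z$. For a path $z=re^{i\theta}\in H^1([0,1];\C)$ put
\[
E(z):=\int_0^1\ell\dd t,\qquad \ell:=\frac2\kappa\dot r^2+\frac12r^2\dot\theta^2=\frac12|\dot z|^2+\Big(\frac2\kappa-\frac12\Big)\dot r^2 ,
\]
and let $E=+\infty$ on all other continuous paths. In the local coordinate $w=re^{i\sqrt\kappa\,\theta/2}$ we have $\ell=\frac2\kappa|\dot w|^2$.

\begin{definition}
A \emph{path of loops} is a family $c(t,\cdot)$ of closed absolutely continuous curves whose SRV transform $z(t,u)$ belongs to $L^2(S^1;H^1([0,1];\C))$. Its energy is $\int_{S^1}E(z(\cdot,u))\dd u$. It \emph{joins} the ovals $c_0$ and $c_1$ if it starts at $c_0$ and ends at $c_1\circ\varphi$, with $\varphi$ absolutely continuous, nondecreasing and of degree one. A \emph{shortest path} is one of least energy among these.
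\end{definition}

For a smooth path of immersions the energy is $\frac12\int_0^1G^\kappa_c(\dot c,\dot c)\dd t$. We write $\dist_\kappa(c_0,c_1)$ for the Riemannian distance in shape space: the infimum of the lengths of piecewise smooth paths of closed immersions from $c_0$ to a reparametrization of $c_1$.

\subsection{Closed plans and calibrations}
Forgetting the order of the points along the curve gives a linear problem. It is a Lagrangian form of the constrained WFR problem of \cite{BCNN}.

\begin{definition}
A \emph{plan} is a finite Borel measure $\gamma$ on $C([0,1];\C)$ such that $\int\|z\|_\infty^2\dd\gamma$ and $E(\gamma):=\int E\dd\gamma$ are finite. Its length measure $\mu_t^\gamma$ is the image of $r(t)^2\gamma$ under $\theta(t)$. The plan \emph{connects} $\mu_0^\gamma$ to $\mu_1^\gamma$, and it is \emph{closed} if $\int F(z(t))\dd\gamma=0$ for all $t$. We denote by $W$ the infimum of $E(\gamma)$ over closed plans connecting $\mu_0$ to $\mu_1$, and call minimizers \emph{optimal}.
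\end{definition}

A path of loops induces a closed plan with the same energy, namely the image of $\mathrm du$ under $u\mapsto z(\cdot,u)$. Dividing each path by a positive number and multiplying its weight by the square of that number changes neither $E(\gamma)$ nor $\mu^\gamma_t$. We may therefore \emph{normalize} a plan so that $\|z\|_\infty=1$ almost everywhere. Normalized plans with bounded energy and bounded initial length have bounded mass and are tight. Length measures and closedness pass to narrow limits, and $E$ is lower semicontinuous.

For $\lambda\in L^\infty([0,1];\C)$ and $\psi_0,\psi_1:S^1\to\R$, set $V(t,\theta):=\lambda(t)\cdot e^{i\theta}$ and
\[
A(z):=E(z)+\int_0^1r^2V(t,\theta)\dd t,\qquad X(z):=A(z)+r(0)^2\psi_0(\theta(0))-r(1)^2\psi_1(\theta(1)).
\]

\begin{definition}
The triple $(\lambda,\psi_0,\psi_1)$ is a \emph{calibration} for $(\mu_0,\mu_1)$ if $\psi_0,\psi_1$ are Lipschitz, $X(z)\ge0$ for every path $z$, and $\int\psi_1\dd\mu_1-\int\psi_0\dd\mu_0=W$. Its \emph{size} is $\|\lambda\|_\infty+\|\psi_0\|_{W^{1,\infty}}+\|\psi_1\|_{W^{1,\infty}}$.
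\end{definition}

Given a calibration, any closed plan connecting $\mu_0$ to $\mu_1$ satisfies $\int X\dd\gamma=E(\gamma)-W$. It is thus optimal exactly when it is concentrated on $\{X=0\}$.

\begin{proposition}\label{prop:dual}
Let $\kappa\in(0,4]$ and let $\mu_0,\mu_1$ be non-degenerate.
\begin{enumerate}
\item There exist an optimal plan and a calibration, the latter with size bounded locally uniformly in $(\kappa,\mu_0,\mu_1)$.
\item Let $(\kappa_n,\mu_0^n,\mu_1^n)\to(\kappa,\mu_0,\mu_1)$, and take normalized optimal plans and calibrations of bounded size for these data. Along a subsequence they converge to an optimal plan and a calibration for the limit data: narrowly for the plans, weakly-$*$ for $\lambda$, and uniformly for $\psi_0,\psi_1$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\section{Shortest paths are smooth almost everywhere}\label{sec:structure}
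We proceed in three steps. Paths with $X=0$ solve an ordinary differential equation and do not cross. We then single out those which join conjugate points or share their endpoints with another one. Finally we assemble the paths into a path of convex loops, which is smooth away from the exceptional ones.

\subsection{Calibrated trajectories}
Fix a calibration. Along a path which does not vanish, put $m=r^2$, $\psi=\frac2\kappa\dot r/r$ and $\omega=\dot\theta$, so that $\ell=\frac m2(\kappa\psi^2+\omega^2)$. Consider the system
\begin{equation}\label{eq:ode}
\dot\theta=\omega,\qquad \dot\omega=V_\theta-\kappa\psi\omega,\qquad \dot\psi=V+\tfrac12(\omega^2-\kappa\psi^2),\qquad \dot m=\kappa\psi m .
\end{equation}

\begin{definition}
A \emph{trajectory} is a solution of \eqref{eq:ode} on $[0,1]$, with $\theta$ real-valued, such that $m(0)=1$ and $\psi(j)=\psi_j(\theta(j))$ for $j=0,1$. We denote it by $z=\sqrt m\,e^{i\theta}$, remembering the lift $\theta$. The set of trajectories is $\calZ$.
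\end{definition}

For a plan $\gamma$ define
\begin{equation}\label{eq:MH}
\begin{aligned}
M(t)&:=\int r^2\,(\kappa\, e\otimes e+e^\perp\otimes e^\perp)\dd\gamma,\\
H(t)&:=\int\Big[\big(2\dot r^2+(\tfrac\kappa2-1)r^2\dot\theta^2\big)e+2r\dot r\dot\theta\, e^\perp\Big]\dd\gamma .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:traj}
The following hold.
\begin{enumerate}
\item The nonzero paths with $X=0$ are the positive multiples of trajectories. Along trajectories, $\psi$ and $\omega$ are bounded in terms of the size of the calibration, so $\calZ$ is compact modulo shifts of $\theta$ by $2\pi$. If $\psi_0$ is differentiable at $\theta(0)$, then $\omega(0)=\psi_0'(\theta(0))$.
\item Distinct trajectories have distinct values of $\theta(t)$ for every $t\in(0,1)$. In particular, $\calZ$ is totally ordered.
\item Every optimal plan satisfies $M\lambda=-H$, so $\lambda$ is the same for all calibrations. It is smooth, with derivatives bounded in terms of $\kappa^{-1}$ and the size of the calibration. For two ovals the calibration is unique.
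\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $X(z)=0$, so that $z$ minimizes $X$. The variations $(1+\varepsilon\chi(t))z$, with $\chi$ smooth and real, give
\[
\frac2\kappa r\dot r(t)=r(0)^2\psi_0(\theta(0))+\int_0^t(\ell+r^2V)=r(1)^2\psi_1(\theta(1))-\int_t^1(\ell+r^2V).
\]
Replacing $z$ by the constant $z(t)$ on $[0,t]$ cannot decrease $X$, so the middle expression is at most $Cr(t)^2$. The same replacement on $[t,1]$ shows that the last one is at least $-Cr(t)^2$. By Gronwall's lemma, either $z\equiv0$, or $z$ never vanishes and $|\psi|\le C$. In the second case, differentiating the display gives the equation for $\psi$.

Variations of $\theta$ give $\frac{\mathrm d}{\mathrm dt}(m\omega)=mV_\theta$ and $|\omega(0)|\le\operatorname{Lip}\psi_0$, with $\omega(0)=\psi_0'(\theta(0))$ when this derivative exists. This proves \eqref{eq:ode} and bounds $\omega$. Conversely, \eqref{eq:ode} implies $\frac{\mathrm d}{\mathrm dt}(m\psi)=\ell+mV$, so every trajectory has $X=0$.

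(2) Suppose the angles of two trajectories agree at $t\in(0,1)$. Rescale one of them so that the paths meet, and exchange their parts after time $t$. The two new values of $X$ are nonnegative and sum to zero. By (1) the new paths are $C^1$, so $(\theta,\psi,\omega)$ agree at $t$ and the trajectories coincide.

(3) Along \eqref{eq:ode},
\[
\frac{\mathrm d^2}{\mathrm dt^2}F(z)=m\Big[\big(\tfrac12\kappa^2\psi^2+(\tfrac\kappa2-1)\omega^2+\kappa V\big)e+(\kappa\psi\omega+V_\theta)e^\perp\Big].
\]
Integration against an optimal plan, which is closed, gives $M\lambda=-H$. By (1), $M/L_0$ is uniformly positive definite. If $\lambda\in W^{k,\infty}$, then trajectories are bounded in $W^{k+1,\infty}$, hence so are $M/L_0$, $H/L_0$ and $\lambda$. Finally, a fixed optimal plan determines $\psi_j$ at $\mu_j$-almost every point, through $\psi_j(\theta(j))=\frac2\kappa\dot r(j)/r(j)$.
\end{proof}

It follows that $\lambda_n\to\lambda$ uniformly in Proposition \ref{prop:dual}(2). Moreover, any sequence $z_n\in\calZ_n$ with bounded initial angles has a subsequence converging to an element of $\calZ$. Convergence of calibrations will always refer to this situation.

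\subsection{Singular trajectories}
Linearizing \eqref{eq:ode} gives $\frac{\mathrm d}{\mathrm dt}(\delta\psi-\omega\,\delta\theta)=-\kappa\psi(\delta\psi-\omega\,\delta\theta)$. The relation
\begin{equation}\label{eq:contact}
\delta\psi=\omega\,\delta\theta
\end{equation}
therefore holds for all $t$ if it holds initially. In that case, since $V_{\theta\theta}=-V$, the function $J=\delta\theta$ solves the Jacobi equation
\begin{equation}\label{eq:jacobi}
\ddot J+\kappa\psi\dot J+(V+\kappa\omega^2)J=0 .
\end{equation}

\begin{definition}
A trajectory is \emph{conjugate} if \eqref{eq:jacobi} has a nonzero solution with $J(0)=J(1)=0$. It is \emph{singular} if it is conjugate, or if another trajectory has the same endpoints $\theta(0),\theta(1)$.
\end{definition}

Let $\Theta(u,q,p)$ be the value $\theta(1)$ for the solution of \eqref{eq:ode} with $(\theta,\psi,\omega)(0)=(u,q,p)$. The domain of $\Theta$ is open, and $\Theta$ is real analytic because \eqref{eq:ode} is analytic in the state variables. A trajectory is conjugate exactly when $\partial_p\Theta=0$ at its initial data.

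\begin{lemma}\label{lem:sing}
The following hold.
\begin{enumerate}
\item Under convergence of calibrations, a limit of singular trajectories is singular.
\item Only finitely many trajectories have given endpoints.
\item If $\lambda=0$, no trajectory is singular.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $z_n\to z$ with $z$ not singular. For large $n$ we have $\partial_p\Theta_n\ne0$ on a fixed ball around the initial data of $z$, so $z_n$ is not conjugate. Suppose $\tilde z_n\ne z_n$ has the same endpoints as $z_n$. Every limit point of $\tilde z_n$ has the endpoints of $z$, so $\tilde z_n\to z$. The initial data of $z_n$ and $\tilde z_n$ differ only in $p$, which contradicts Rolle's theorem.

(2) Fix endpoints $u,u'$. Let $I$ be the open set of $p$ for which $\Theta(u,\psi_0(u),p)$ is defined. If there were infinitely many trajectories, their initial velocities would accumulate in $I$, by compactness of $\calZ$. By analyticity, $\Theta\equiv u'$ on a component $I_*$ of $I$. By \eqref{eq:contact}, $\psi(1)$ is constant on $I_*$ too, so every $p\in I_*$ gives a trajectory. Compactness of $\calZ$ now shows that $I_*$ is bounded and contains its endpoints, which is impossible.

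(3) The path $(1-t)e^{iu}$ has $X=2/\kappa+\psi_0(u)$, which is positive by Lemma \ref{lem:traj}(1). Solutions of \eqref{eq:ode} are straight lines in the coordinate $w$. Hence, for $q=\psi_0(u)>-2/\kappa$,
\[
\Theta(u,q,p)=u+\frac2{\sqrt\kappa}\arctan\frac{\sqrt\kappa\,p}{2+\kappa q},
\]
and $\partial_p\Theta>0$ for all $p\in\R$.
\end{proof}

\subsection{Structure result}
For two ovals, let $\Sigma\subset S^1$ be the set of initial angles of singular trajectories.

\begin{theorem}\label{thm:structure}
Let $\kappa\in(0,4]$ and let $c_0,c_1$ be ovals.
\begin{enumerate}
\item There is exactly one shortest path joining $c_0$ and $c_1$. It consists of convex loops, ends at a bi-Lipschitz reparametrization of $c_1$, and has energy $W=\frac12\dist_\kappa(c_0,c_1)^2$.
\item The set $\Sigma$ is closed and has measure zero. On $[0,1]\times(S^1\setminus\Sigma)$ the path is $C^\infty$ and its curves are immersed with positive curvature.
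\end{enumerate}
\end{theorem}
\begin{proof}
Write $\mu_j=\rho_j\dd\theta$, and rescale an optimal plan $\gamma$ so that $r(0)=1$. By Lemma \ref{lem:traj}(1), for almost every $u$ exactly one trajectory $z_u$ starts at $u$, and $\gamma$ is the image of $\mu_0$ under $u\mapsto z_u$. By compactness every $u$ is an initial angle, and we let $z_u$ be the lowest trajectory starting there. Denote its components by $\theta(t,u)$, $m(t,u)$, and so on, and define
\[
\partial_uc(t,u):=\rho_0(u)\,m(t,u)\,e^{i\theta(t,u)} .
\]
This is a path of loops of energy $W$. By Lemma \ref{lem:traj}(2), $\theta(t,\cdot)$ is nondecreasing, strictly so for $t<1$, and it gains $2\pi$ over a period. The map $T:=\theta(1,\cdot)$ pushes $m(1,\cdot)\rho_0\dd u$ to $\rho_1\dd\theta$. Being monotone, it is bi-Lipschitz, with
\begin{equation}\label{eq:T}
T'=m(1,\cdot)\,\rho_0/\rho_1(T)\quad\text{a.e.}
\end{equation}
Thus all the loops are convex and $c(1,\cdot)=c_1\circ T$. Any path joining $c_0$ and $c_1$ induces a closed plan, so it has energy at least $W$. In case of equality, its SRV transform at almost every $u$ is a multiple of $z_u$ with prescribed initial value, and the path equals $c$.

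In particular $\dist_\kappa^2\ge2W$. For the reverse inequality, extend the paths of $\gamma$ as constants outside $[0,1]$. Take the images of $m\gamma$, $m\omega\gamma$ and $\dot m\gamma$ under $\theta(t)$. Convolve them with a mollifier of width $\varepsilon$ in $t$, and with a Poisson kernel in $\theta$ tending to $\delta_0$. We obtain smooth functions $\rho>0$, $j$, $g$ with $\rho_t+j_\theta=g$ and with $\rho(t,\cdot)$ centered. By Cauchy--Schwarz,
\[
\iint\frac{j^2+g^2/\kappa}{2\rho}\dd\theta\dd t\le W .
\]
If $\vartheta(t,u)$ is the flow of $j/\rho$, the left side is the energy, over $[-\varepsilon,1+\varepsilon]$, of the smooth path of ovals with derivative $\rho(t,\vartheta)\vartheta_ue^{i\vartheta}$. Its end densities tend uniformly to $\rho_0,\rho_1$, and linear interpolation joins them to these with vanishing length. This proves (1).

The set $\Sigma$ is closed by Lemma \ref{lem:sing}(1). By the ordering and the continuity of $T$, every trajectory starting at $u$ ends at $T(u)$. Near a point outside $\Sigma$, the trajectory starting at $u$ is therefore unique, and $p(u):=\omega(0,u)$ is continuous. It solves $\Theta(u,\psi_0(u),p)=T(u)$. By the implicit function theorem, $p$ is a smooth function of $(u,\psi_0(u),T(u))$, and then so is $m(1,u)$. Thus $\psi_0'=p$ and \eqref{eq:T} form a smooth system of differential equations for the Lipschitz pair $(\psi_0,T)$. This pair is consequently smooth, and so is the path.

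The function $J=\partial_u\theta\ge0$ solves \eqref{eq:jacobi}, with $J(0)=1$ and $J(1)=T'>0$. An interior zero would be a double zero, so $J>0$. This is the positivity of the curvature.

It remains to show that $\Sigma$ is null. Only countably many $u$ start two trajectories, because these bound disjoint intervals at time $1/2$. Fix $t_0>0$ so small that $\theta(t_0)$ has positive derivative with respect to $\omega(0)$ for all initial data obeying the bounds of Lemma \ref{lem:traj}(1). Then $p(u)$ is a smooth function of $(u,\psi_0(u),\theta(t_0,u))$. Since $\theta(t_0,\cdot)$ is monotone, $\psi_0$ and $p$ are differentiable at almost every $u$. At such a point $J=\partial_u\theta$ is again a solution of \eqref{eq:jacobi} which is positive on $[0,1)$. By Sturm's separation theorem, $z_u$ is not conjugate.
\end{proof}

\begin{corollary}\label{cor:local}
Let $\kappa\in(0,4]$, and let $\bar c_0,\bar c_1$ be convex loops which are equal or both centrally symmetric. For all ovals $c_0,c_1$ sufficiently close to $\bar c_0,\bar c_1$, we have $\Sigma=\emptyset$, and the shortest path is a smooth path of ovals.
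\end{corollary}
\begin{proof}
For the pair $\bar c_0,\bar c_1$ we have $\lambda=0$. In the first case $W=0$, so $H=0$. In the second, the symmetry $z\mapsto-z$ turns a calibration into one with multiplier $-\lambda$, and $\lambda$ is unique (compare \cite[Lemma D.1]{NBNC}). Now apply Proposition \ref{prop:dual} and Lemma \ref{lem:sing}(1),(3).
\end{proof}

\section{Elastic metrics with smooth shortest paths}\label{sec:smooth}
We use a continuity argument in the endpoints. It requires an estimate which keeps the trajectories of a smooth shortest path uniformly away from being conjugate. Along each trajectory we will construct a Lipschitz function $K(t)$ such that
\begin{equation}\label{eq:riccati}
\calD K+K^2+\kappa\omega^2\le-\delta K^2,\qquad\text{where }\ \calD K:=\dot K+\kappa\psi K+V,
\end{equation}
with $\delta>0$ depending only on $\kappa$. The potential $V$ has no sign. The idea is to build $K$ from the whole curve in such a way that closure makes $V$ cancel. Note that $\calD$ commutes with linear combinations whose coefficients sum to one.

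\subsection{The equations seen from one trajectory}
Let $c_0,c_1$ be ovals with $\Sigma=\emptyset$. The maps $\theta(t,\cdot)$ are diffeomorphisms, so $\Psi(t,\theta(t,u)):=\psi(t,u)$ defines a smooth function. By \eqref{eq:contact} and \eqref{eq:ode}, $\Psi_\theta=\omega$ along trajectories, and
\[
\Psi_t+\tfrac12(\kappa\Psi^2+\Psi_\theta^2)=V .
\]
Fix a trajectory. From now on $\theta,\psi,\omega,V,V_\theta$ denote values along it. For $x\in S^1$ set
\[
y:=1-\cos x,\qquad \sigma:=\Psi(t,\theta+x)-\psi,\qquad v:=\sigma_x-\omega,\qquad h:=\frac{\sigma-\omega\sin x}{y}.
\]
The numerator of $h$ vanishes to second order at $x=0$, so $h$ is smooth on $[0,1]\times S^1$. We have
\begin{equation}\label{eq:sv}
\sigma=\omega\sin x+yh,\qquad v=h\sin x-\omega y+yh_x .
\end{equation}
Since the potential is a first harmonic, the equation for $\Psi$ becomes
\begin{equation}\label{eq:sigma}
\sigma_t+\kappa\psi\sigma=-Vy+V_\theta\sin x-\tfrac12(\kappa\sigma^2+v^2).
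\end{equation}
Combining this with $\dot\omega+\kappa\psi\omega=V_\theta$ gives, at fixed $x$,
\begin{equation}\label{eq:h}
\calD h=-\frac{\kappa\sigma^2+v^2}{2y}.
\end{equation}

Let $\nu=\nu_t$ be the length measure at time $t$, written in the variable $x$ and divided by its mass. Closure says that $\int\cos x\dd\nu=\int\sin x\dd\nu=0$. With $\bar\sigma:=\int\sigma\dd\nu$, the system \eqref{eq:ode} yields, for smooth $f$,
\begin{equation}\label{eq:transport}
\frac{\mathrm d}{\mathrm dt}\int f\dd\nu=\int\big(f_t+vf_x+\kappa(\sigma-\bar\sigma)f\big)\dd\nu .
\end{equation}

\subsection{Two Riccati inequalities}\label{sec:riccati}
\begin{lemma}\label{lem:mid}
If $7/8<\kappa<3/2$, then \eqref{eq:riccati} has a Lipschitz solution, with $\delta=\delta(\kappa)>0$.
\end{lemma}
\begin{proof}
Let $K_+=\max_xh$ and $K_-=\min_xh$. These functions are Lipschitz, and for almost every $t$ their derivatives equal $h_t$ at an extremal point. At such a point, \eqref{eq:sv} gives $\sigma^2+v^2=2y(h^2+\omega^2)$. If the point is $x=0$, the right side of \eqref{eq:h} equals $-h^2-\kappa\omega^2$ by continuity. In either case
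\[
\calD K_\pm\le-\hat\kappa\,(K_\pm^2+\omega^2),\qquad \hat\kappa:=\min(\kappa,1).
\]
By closure, $y\nu$ is a probability measure and $\bar\sigma=\int hy\dd\nu$, so $K_-\le\bar\sigma\le K_+$. Put $K_0:=\frac12(K_++K_-)$ and $g:=\bar\sigma-K_0$. Then $\frac12(K_+^2+K_-^2)\ge K_0^2+g^2$. Next, \eqref{eq:sigma}, \eqref{eq:transport} and closure give
\[
\calD\bar\sigma=\int\Big(\frac{v^2}2+v\omega+\frac\kappa2\sigma^2\Big)\dd\nu-\kappa\bar\sigma^2\ge-\frac12(\omega^2+\kappa\bar\sigma^2).
\]
For $\alpha>0$ take $K:=(1+\alpha)K_0-\alpha\bar\sigma=K_0-\alpha g$. The left side of \eqref{eq:riccati} is at most
\[
-(1+\alpha)\hat\kappa(K_0^2+g^2)+\frac{\alpha\kappa}2(K_0+g)^2+(K_0-\alpha g)^2+\Big(\kappa+\frac\alpha2-(1+\alpha)\hat\kappa\Big)\omega^2 .
\]
If $1\le\kappa<3/2$, choose $\alpha=\kappa-\frac12<1$. The coefficient of $\omega^2$ is negative, and the other terms equal
\[
-\alpha\big(1-\tfrac\kappa2\big)(K_0+g)^2-(1-\alpha^2)g^2 .
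\]
If $7/8<\kappa\le1$, choose $\alpha=\frac12$. The coefficient of $\omega^2$ is again negative, and the other terms equal
\[
-\tfrac14\big[(5\kappa-4)K_0^2+2(2-\kappa)K_0g+(5\kappa-1)g^2\big],
\]
where the form in brackets has determinant $3\kappa(8\kappa-7)>0$. In both cases we obtain a negative definite form in $(K_0,g)$, which proves the claim.
\end{proof}

For small $\kappa$ we use the time derivative of the logarithmic potential of the length measure. More precisely, the main term of $K$ is the part of this derivative which is due to transport.

\begin{lemma}\label{lem:small}
There is $\kappa_0>0$ such that, for $0<\kappa<\kappa_0$, inequality \eqref{eq:riccati} has a smooth solution, with $\delta=\delta(\kappa)>0$.
\end{lemma}
\begin{proof}
All constants in this proof are universal. Let $\langle\cdot\rangle$ denote the mean over $S^1$ for Lebesgue measure, and let $\|f\|^2:=\langle f^2/y\rangle$. From \eqref{eq:sv} and an integration by parts,
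\begin{equation}\label{eq:norm}
\|v\|^2=\omega^2+\langle h^2+yh_x^2\rangle .
\end{equation}
Also $\sigma(0)=0$ and $\langle\sigma_x^2\rangle\le\langle v^2\rangle\le2\|v\|^2$, so $\|\sigma\|_{C^{1/2}}\le C\|v\|$. Define
\[
K_\nu:=\int v\cot\frac x2\dd\nu,\qquad h_1:=\int h\sin x\dd\nu,\qquad S:=\int(1+\cos x)\sin^2x\dd\nu ,
\]
and, assuming $\kappa<1/3$, take
\[
K:=(1-3\kappa)K_\nu+2\kappa\langle h\rangle+\kappa h(\pi).
\]

\emph{Step 1: the derivative of $K$.} By \eqref{eq:h}, we have $\calD\langle h\rangle\le-\frac12\|v\|^2$ and $\calD h(\pi)\le0$. Differentiating \eqref{eq:sigma} in $x$ gives
\[
v_t+vv_x+\kappa\psi v=-V\sin x-V_\theta\,y-\kappa\sigma(v+\omega).
\]
Insert $f=v\cot\frac x2$ in \eqref{eq:transport}, and use closure together with
\[
(\cot\tfrac x2)'=-1/y,\qquad y\cot\tfrac x2=\sin x,\qquad \sin x\cot\tfrac x2=1+\cos x .
\]
The result is
\[
\calD K_\nu=-\int\frac{v^2}y\dd\nu-\kappa\omega(\omega+h_1)-\kappa\bar\sigma K_\nu .
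\]
The choice $f=\cos x$ in \eqref{eq:transport} shows that $\int v\sin x\dd\nu=\kappa\int\sigma\cos x\dd\nu$. Expanding $\int(v-K_\nu\sin x\cos x)^2y^{-1}\dd\nu\ge0$, we therefore get
\[
\int\frac{v^2}y\dd\nu\ge(1+S)K_\nu^2-2\kappa K_\nu\int\sigma\cos x\dd\nu .
\]
Put $Y^2:=K_\nu^2+\|v\|^2$. The quantities $\omega$, $\langle h\rangle$, $h(\pi)=\sigma(\pi)/2$ and, by Step 2 below, $h_1$ are bounded by $C\|v\|$. Collecting terms,
\begin{equation}\label{eq:collect}
\calD K+K^2+\kappa\omega^2\le-(1-3\kappa)SK_\nu^2+\kappa B+C\kappa^2Y^2,
\end{equation}
where
\[
B:=-3K_\nu^2+K_\nu\Lambda-\|v\|^2-\omega h_1,\qquad \Lambda:=4\langle h\rangle+2h(\pi)+\int\sigma(2\cos x-1)\dd\nu .
\]

\emph{Step 2: the term $\omega h_1$.} Let $\varpi:=\int|\sin x|\dd\nu\le1$ and $P(x):=\int_0^x\sin x'\dd\nu(x')$. By closure, $P(2\pi)=0$ and $0\le P\le\varpi/2$. Integration by parts gives
\[
\int_0^{2\pi}\frac Py\dd x=\int(1+\cos x)\dd\nu=1,\qquad h_1=-\int_0^{2\pi}h_xP\dd x .
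\]
By Cauchy--Schwarz and \eqref{eq:norm}, $h_1^2\le\pi\varpi\langle yh_x^2\rangle\le\pi\varpi(\|v\|^2-\omega^2)$. Hence
\begin{equation}\label{eq:h1}
|\omega h_1|\le\tfrac12\sqrt{\pi\varpi}\,\|v\|^2 .
\end{equation}

\emph{Step 3: the term $B$.} We claim that $B\le CSK_\nu^2-c_*Y^2$ for some $c_*>0$. As $S\to0$, the centered probability measure $\nu$ converges weakly to $\frac12(\delta_0+\delta_\pi)$. Thus $\varpi\to0$, and the H\"older bound on $\sigma$ gives
\[
\Lambda=4\langle h\rangle-h(\pi)+o(1)\|v\|,
\]
uniformly in $\sigma$. Now $\langle h\rangle=\langle v\cot\frac x2\rangle$ and $h(\pi)=\frac\pi2\langle v\sgn(\sin x)\rangle$, so
\[
|4\langle h\rangle-h(\pi)|^2\le\big\|4\sin x-\tfrac\pi2y\sgn(\sin x)\big\|^2\,\|v\|^2=\Big(8+\frac{\pi^2}4\Big)\|v\|^2 .
\]
Since $8+\pi^2/4<12$, it follows that $B\le-c_*Y^2$ whenever $S$ is below some $S_0>0$. For $S\ge S_0$, use $|\Lambda|\le C\|v\|$ and \eqref{eq:h1}, in which $\frac12\sqrt\pi<1$. After decreasing $c_*$, this gives $B\le CK_\nu^2-c_*Y^2$, and the claim follows.

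For small $\kappa$, the right side of \eqref{eq:collect} is therefore at most $-\frac12c_*\kappa Y^2$. As $|K|\le CY$, the proof is complete.
\end{proof}

\subsection{Smoothness result}
\begin{lemma}\label{lem:closed}
Fix $\kappa$ as in \eqref{eq:good}. A limit of calibrations of pairs of ovals with $\Sigma=\emptyset$ has no singular trajectory.
\end{lemma}
\begin{proof}
Take a trajectory of one of the approximating pairs, and $J\in H^1_0([0,1])$. By \eqref{eq:riccati},
\[
\frac{\mathrm d}{\mathrm dt}(mKJ^2)\le m\big[2KJ\dot J-(1+\delta)K^2J^2-(V+\kappa\omega^2)J^2\big]\le m\Big[\frac{\dot J^2}{1+\delta}-(V+\kappa\omega^2)J^2\Big].
\]
Integration gives
\begin{equation}\label{eq:index}
\int_0^1m\big[\dot J^2-(V+\kappa\omega^2)J^2\big]\dd t\ge\frac\delta{1+\delta}\int_0^1m\dot J^2\dd t .
\end{equation}
For the approximating pairs, every angle is attained by a trajectory at time $1/2$. The same is then true of limits of their trajectories, and by Lemma \ref{lem:traj}(2) these limits exhaust $\calZ$. So \eqref{eq:index} holds for all of $\calZ$. Its left side vanishes for a solution of \eqref{eq:jacobi} in $H^1_0$, hence no trajectory is conjugate. Finally, two trajectories with the same endpoints would enclose infinitely many others with those endpoints, contrary to Lemma \ref{lem:sing}(2).
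\end{proof}

\begin{theorem}\label{thm:smooth}
There is $\kappa_0>0$ with the following property. If $0<\kappa<\kappa_0$ or $7/8<\kappa<3/2$, then the unique shortest path between any two ovals $c_0,c_1$ is a $C^\infty$ path of ovals. It realizes $\dist_\kappa(c_0,c_1)$, and the optimal reparametrization is a $C^\infty$ diffeomorphism.
\end{theorem}
\begin{proof}
For $\tau\in[0,1]$, consider the ovals with length measures $\mu_0$ and $(1-\tau)\mu_0+\tau\mu_1$. Their calibration is unique, so it depends continuously on $\tau$ by Proposition \ref{prop:dual}. The set of $\tau$ for which $\Sigma=\emptyset$ contains $0$ by Corollary \ref{cor:local}. It is open by Lemma \ref{lem:sing}(1) and closed by Lemma \ref{lem:closed}. Hence it contains $1$, and Theorem \ref{thm:structure} gives the result.
\end{proof}

\begin{corollary}\label{cor:sparse}
Let $\kappa$ be as in \eqref{eq:good}, and let $\mu_0,\mu_1$ be the length measures of convex polygons with $n_0$ and $n_1$ edges. For every optimal plan $\gamma$ and every $t$, the measure $\mu^\gamma_t$ is that of a convex polygon with at most $n_0+n_1$ edges.
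\end{corollary}
\begin{proof}
Approximation by ovals and Lemma \ref{lem:closed} give a calibration without singular trajectories. Number the lifted atoms of $\mu_0$, and those of $\mu_1$, increasingly by the integers. Along the ordered set of trajectories joining two atoms, the sum of the two indices is strictly increasing. It gains $n_0+n_1$ over a period, which bounds the number of atoms of $\mu_t^\gamma$. For $0<t<1$ there are at least $n_0\ge3$ atoms by Lemma \ref{lem:traj}(2), so $\mu^\gamma_t$ is non-degenerate.
\end{proof}

\section{Shortest SRV paths can have corners}\label{sec:corners}
We now take $\kappa=4$, so that $E(z)=\frac12\int|\dot z|^2$. Two orthogonal segments have the same chordal distance for every matching. For thin polygons near them, the matching is selected by the first-order term in the thickness, and closure forces the two sides of the loop to be stretched in the same way. If one side prefers several stretching ratios while the other is a single edge, then that edge must split. The vertices created in this way survive when the endpoints are smoothed.

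\subsection{Splitting of an edge}\label{sec:split}
Fix $N\ge2$ and put $\bar x:=(N+1)/2$. For small $\varepsilon>0$ let
\[
\mu_0^\varepsilon:=\frac1N\sum_{j=1}^N\delta_{\varepsilon j}+l_\varepsilon\,\delta_{\pi+\varepsilon\bar x},\qquad
\mu_1^\varepsilon:=\frac12\delta_{\pi/2-\varepsilon^2}+\frac12\delta_{\pi/2+\varepsilon^2}+\cos(\varepsilon^2)\,\delta_{3\pi/2},
\]
where $l_\varepsilon:=\frac1N\sum_j\cos(\varepsilon(j-\bar x))$. Both measures are non-degenerate. They describe a thin $(N+1)$-gon and a thin triangle.

\begin{lemma}\label{lem:quadrants}
Let $\gamma$ be a closed plan concentrated on paths $z(t)=(1-t)\alpha+it\beta$ with $\alpha,\beta\in\R$. For $k=1,\dots,4$, restrict $\alpha^2\gamma$ to the paths with $(\alpha,\beta)$ in the $k$th open quadrant, and let $\nu_k$ be its image under $\tau=|\beta/\alpha|$. Then $\nu_1=\nu_3$.
\end{lemma}
\begin{proof}
Let $\nu=\nu_1+\nu_4-\nu_2-\nu_3$ and $w=t^2/(1-t)^2$. The real part of the closure condition says that $\int\sqrt{1+w\tau^2}\dd\nu$ does not depend on $w>0$. Differentiating,
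\[
0=\int\frac{\tau\dd\nu(\tau)}{\sqrt{w+\tau^{-2}}}=\int_0^\infty\frac{e^{-w\zeta}}{\sqrt{\pi\zeta}}\int e^{-\zeta/\tau^2}\tau\dd\nu(\tau)\dd\zeta .
\]
Two applications of the uniqueness theorem for Laplace transforms give $\nu=0$. The same argument for the imaginary part, with the roles of $\alpha$ and $\beta$ exchanged, gives $\tau^2(\nu_1+\nu_2-\nu_3-\nu_4)=0$. The two identities imply the claim.
\end{proof}

\begin{proposition}\label{prop:split}
Let $\kappa=4$ and let $\varepsilon$ be sufficiently small. Every optimal plan connecting $\mu_0^\varepsilon$ to $\mu_1^\varepsilon$ charges the multiples of at least $N$ distinct trajectories with $\theta(0)=\pi+\varepsilon\bar x$ and $\theta(1)=3\pi/2$.
\end{proposition}
\begin{proof}
Any plan connecting the two measures satisfies $2E(\gamma)=L_0+L_1-2I(\gamma)+R(\gamma)$, where
\[
I(\gamma):=\int z(0)\cdot z(1)\dd\gamma,\qquad R(\gamma):=\iint|\dot z-z(1)+z(0)|^2\dd t\dd\gamma .
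\]

\emph{A competitor.} Let $D^2:=\frac1N\sum_j(j+\bar x)^2$ and $\beta_j:=(j+\bar x)/D$, so that $\frac1N\sum_j\beta_j^2=1$. For each $j$ take the affine paths
\begin{itemize}
\item from $e^{i\varepsilon j}$ to $i\beta_je^{\pm i\varepsilon^2}$, each with weight $1/(2N)$;
\item from $-\sqrt{l_\varepsilon}\,e^{i\varepsilon\bar x}$ to $-i\beta_j\sqrt{\cos(\varepsilon^2)}$, with weight $1/N$.
\end{itemize}
This plan connects $\mu^\varepsilon_0$ to $\mu^\varepsilon_1$ and has $I=\varepsilon D+O(\varepsilon^2)$. At $\varepsilon=0$ it is symmetric under $z\mapsto-z$, and its paths avoid the origin. Its closure defect $\int F(z(t))\dd\gamma$ is therefore $O(\varepsilon)$ in $C^1$, and it vanishes at $t=0,1$. Since $F$ is a diffeomorphism of $\C\setminus\{0\}$, we can remove the defect by changing one path by $O(\varepsilon)$ in $C^1$, keeping its endpoints. The resulting closed plan has $R=O(\varepsilon^2)$. Thus every normalized optimal plan $\gamma_\varepsilon$ satisfies
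\begin{equation}\label{eq:lower}
2I(\gamma_\varepsilon)-R(\gamma_\varepsilon)\ge2\varepsilon D-O(\varepsilon^2).
\end{equation}

\emph{The limit $\varepsilon\to0$.} Split $\gamma_\varepsilon=\sum_j\gamma_\varepsilon^j+\gamma_\varepsilon^-$ according to whether the initial angle is $\varepsilon j$ or $\pi+\varepsilon\bar x$. Paths from $\varepsilon j$ to $3\pi/2$, and from $\pi+\varepsilon\bar x$ to $\pi/2\pm\varepsilon^2$, contribute negatively to $I$. Hence
\begin{equation}\label{eq:upper}
\frac{I(\gamma_\varepsilon)}\varepsilon\le\sum_jj\int r(0)(\operatorname{Im}z(1))_+\dd\gamma^j_\varepsilon+\bar x\int r(0)(\operatorname{Im}z(1))_-\dd\gamma^-_\varepsilon+O(\varepsilon).
\end{equation}
Together with \eqref{eq:lower}, this gives $R(\gamma_\varepsilon)\to0$. From any sequence $\varepsilon\to0$ we can extract a subsequence along which the parts converge narrowly to measures $\gamma^j,\gamma^-$. Their sum is a closed plan as in Lemma \ref{lem:quadrants}.

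Write $\nu_3=\nu_1=\sum_j\nu^j$, where $\nu^j$ comes from $\gamma^j$. The end conditions give $\nu^j((0,\infty))\le1/N$ and $\sum_j\int\tau^2\dd\nu^j\le1$. Passing to the limit in \eqref{eq:lower} and \eqref{eq:upper}, we obtain
\[
D\le\sum_j\int(j+\bar x)\,\tau\dd\nu^j\le\Big(\sum_j(j+\bar x)^2\,\nu^j((0,\infty))\Big)^{1/2}\Big(\sum_j\int\tau^2\dd\nu^j\Big)^{1/2}\le D .
\]
Equality forces $\nu^j=\frac1N\delta_{\beta_j}$. So $\nu_3$ has $N$ atoms, and $\gamma^-$ charges $N$ non-proportional affine paths crossing the third quadrant.

For small $\varepsilon$ in the subsequence, $\gamma^-_\varepsilon$ charges a small neighbourhood of each of these paths. The angles of the paths it charges there run from $\pi+\varepsilon\bar x$ to $3\pi/2$. By Lemma \ref{lem:sing}(2), they are multiples of finitely many trajectories, at least $N$ of which must be charged. The sequence and the optimal plans were arbitrary, so the claim follows.
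\end{proof}

\begin{corollary}\label{cor:nonsparse}
The bound of Corollary \ref{cor:sparse} fails for $\kappa=4$.
\end{corollary}
\begin{proof}
At least $N$ further trajectories start at the angles $\varepsilon j$. By Lemma \ref{lem:traj}(2), the intermediate measures have at least $2N$ atoms. This exceeds $n_0+n_1=N+4$ when $N\ge5$.
\end{proof}

\subsection{Non-existence of smooth minimizing geodesics}
\begin{theorem}\label{thm:corners}
For every $k\ge1$ there are $\kappa_1<4$ and a nonempty set $\mathcal O$ of pairs of ovals, open for the weak topology of length measures, with the following property. Let $\kappa_1<\kappa\le4$ and $(c_0,c_1)\in\mathcal O$, and let $c$ be the shortest path. Then there are distinct $u_1,\dots,u_k\in S^1$ such that the convex loop $c(t,\cdot)$ has a corner at each $u_i$, for every $t\in(0,1)$. In particular, no smooth path of closed immersions realizes $\dist_\kappa(c_0,c_1)$.
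\end{theorem}
\begin{proof}
Take $N=k+1$ and fix $\varepsilon$ as in Proposition \ref{prop:split}. Let $\kappa_n\to4$ with $\kappa_n\le4$, and let the length measures of a sequence of pairs of ovals converge to $(\mu_0^\varepsilon,\mu_1^\varepsilon)$. It suffices to find $k$ corners along a subsequence. By Proposition \ref{prop:dual}, we may assume that the calibrations converge, and that the optimal plans converge to an optimal plan $\gamma$.

The plan $\gamma$ charges trajectories with common endpoints and angles $\theta_1<\dots<\theta_N$ on $(0,1)$. Any trajectory between them has the same endpoints, so there are only finitely many such trajectories. We can therefore choose
\[
\vartheta_i\in\big(\theta_i(\tfrac12),\theta_{i+1}(\tfrac12)\big),\qquad i=1,\dots,k,
\]
which no element of $\calZ$ attains at time $1/2$. For large $n$, no element of $\calZ_n$ attains them at that time either.

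Let $\theta^n(t,u)$ be the tangent angle of the $n$th shortest path, and put $u_i:=\sup\{u:\theta^n(\frac12,u)<\vartheta_i\}$. The one-sided limits of $z^n_u$ at $u_i$ belong to $\calZ_n$. At time $1/2$ they lie strictly on opposite sides of $\vartheta_i$, so they are distinct. By Lemma \ref{lem:traj}(2), $\theta^n(t,\cdot)$ jumps at $u_i$ for every $t\in(0,1)$.

The angles $\vartheta_i$ cut the circle into $k$ open arcs. Each arc has positive mass for $\mu^\gamma_{1/2}$, and hence for the $n$th length measure at time $1/2$ when $n$ is large. So the $u_i$ are distinct modulo $2\pi$.

Finally, a smooth path of immersions of length $\dist_\kappa(c_0,c_1)$, run at constant speed, would have energy $W$. By Theorem \ref{thm:structure} it would coincide with $c$, which has corners.
\end{proof}

\appendix
\section{Construction of calibrations}\label{app}
We prove Proposition \ref{prop:dual}. Constants $C$ are locally uniform in $(\kappa,\mu_0,\mu_1)$.

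\emph{Step 1: optimal plans.} The paths $(1-t)e^{i\theta}$ weighted by $\mu_0$, together with the paths $te^{i\theta}$ weighted by $\mu_1$, form a closed plan. Thus $W\le\frac2\kappa(L_0+L_1)$, and an optimal plan $\gamma$ exists by the compactness of normalized plans.

Reparametrizing time preserves closedness, so $\gamma$ has constant speed: $\int\ell\dd\gamma=W$ for almost every $t$. Multiplying all paths by $1+\varepsilon\chi(t)$, with $\chi\in C_c^\infty(0,1)$, also preserves closedness. This variation shows that $L(t):=\int r(t)^2\dd\gamma$ satisfies $\ddot L=\kappa W$. Hence
\[
L(t)=(1-t)L_0+tL_1-\tfrac12\kappa W\,t(1-t)\ge(1-t)^2L_0+t^2L_1 .
\]
In \eqref{eq:MH} we have $M\ge\min(\kappa,1)L\operatorname{Id}$ and $|H|\le CW$. So $\lambda:=-M^{-1}H$ satisfies $\|\lambda\|_\infty\le C$.

\emph{Step 2: removing the constraint.} We show that
\begin{equation}\label{eq:multiplier}
\int A\dd\gamma'\ge W\quad\text{for every plan $\gamma'$ connecting $\mu_0$ to $\mu_1$, closed or not.}
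\end{equation}
For small $\zeta\in H^1_0([0,1];\C)$ put
\[
z^\zeta:=r\big(1+\tfrac\kappa2\zeta\cdot e\big)\exp\big(i(\theta+\zeta\cdot e^\perp)\big),
\]
and let $\gamma_\varepsilon:=(1-\varepsilon)\gamma+\varepsilon\gamma'$. The expression for $z^\zeta$ is smooth in $(\zeta,\theta)$ and linear in $r$. Therefore
\[
(\varepsilon,\zeta)\mapsto\int F(z^\zeta)\dd\gamma_\varepsilon\in H^1_0\qquad\text{and}\qquad(\varepsilon,\zeta)\mapsto\int E(z^\zeta)\dd\gamma_\varepsilon
\]
are $C^1$ near $(0,0)$. At that point their derivatives in $\zeta$ are, respectively,
\[
\zeta\mapsto M\zeta\qquad\text{and}\qquad\zeta\mapsto\int_0^1\Big(\dot\zeta\cdot\frac{\mathrm d}{\mathrm dt}\int F(z)\dd\gamma+\zeta\cdot H\Big)\dd t=\int_0^1\zeta\cdot H\dd t .
\]
Since $M\in H^1$ is uniformly positive, multiplication by $M$ is an isomorphism of $H^1_0$. Let $d:=\int F(z)\dd\gamma'$. The implicit function theorem gives $\zeta_\varepsilon=-\varepsilon M^{-1}d+o(\varepsilon)$ such that the image of $\gamma_\varepsilon$ under $z\mapsto z^{\zeta_\varepsilon}$ is closed. Its energy is
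\[
W+\varepsilon\Big(E(\gamma')-W+\int_0^1\lambda\cdot d\dd t\Big)+o(\varepsilon),
\]
and it is at least $W$ for $\varepsilon>0$. This proves \eqref{eq:multiplier}.

\emph{Step 3: potentials on finite supports.} Suppose $\mu_0,\mu_1$ are finitely supported. Assign arbitrary nonnegative masses to the points of the two supports, and take the infimum of $\int A\dd\gamma'$ over all plans connecting the resulting measures. This is a convex, positively homogeneous function on an orthant, and it is never $+\infty$. By \eqref{eq:multiplier} it equals $W$ at the interior point given by $(\mu_0,\mu_1)$, so it has a subgradient $(-\psi_0,\psi_1)$ there.

By homogeneity, $\int\psi_1\dd\mu_1-\int\psi_0\dd\mu_0=W$. Testing with $\gamma'=\delta_z$ shows that $X(z)\ge0$ whenever $z(j)$ lies on a closed ray through $\supp\mu_j$ for $j=0,1$.

The paths $(1-t)e^{i\theta}$ and $te^{i\theta}$ give $\psi_0\ge-C$ and $\psi_1\le C$. As $W\ge0$, we get $\int|\psi_j|\dd\mu_j\le C$. Non-degeneracy means that $\min_\theta\int(\cos(\theta-x))_+\dd\mu_j(x)>0$. By Chebyshev's inequality there is then a locally uniform $\eta\in(0,1)$ such that
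\begin{equation}\label{eq:dense}
\text{for all $\theta$ and $j$, some $x\in\supp\mu_j$ satisfies $\cos(\theta-x)\ge\eta$ and $|\psi_j(x)|\le C$.}
\end{equation}

\emph{Step 4: Lipschitz extension.} Define
\[
\tilde\psi_0(\theta):=\sup\big\{r(1)^2\psi_1(\theta(1))-A(z)\big\},
\]
over paths from $e^{i\theta}$ to the closed rays through $\supp\mu_1$. Then $\tilde\psi_0\ge-C$, and $\tilde\psi_0\le\psi_0$ on $\supp\mu_0$.

Let $z$ be such a path and let $t_0\in(0,1)$. Choose $x\in\supp\mu_0$ as in \eqref{eq:dense} for the angle $\theta(t_0)$. On $[0,t_0]$, replace $z$ by the path from $\eta\,r(t_0)e^{ix}$ to $z(t_0)$ which is affine in the coordinate $w$. Since $\kappa\le4$, this piece has energy at most $\frac2{\kappa t_0}(1-\eta^2)r(t_0)^2$. Step 3 applies to the new path and gives
\[
r(1)^2\psi_1(\theta(1))-A(z)\le\Big(\frac{2(1-\eta^2)}{\kappa t_0}+C\Big)R^2-\int_0^{t_0}\ell\dd t,\qquad R:=\max_{[0,t_0]}r,
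\]
with $C$ independent of $t_0$. Also $\int_0^{t_0}\ell\dd t\ge\frac2{\kappa t_0}(R-1)^2$. Fix $t_0$ so small that the coefficient of $R^2$ is at most $\frac2{\kappa t_0}(1-\eta^2/2)$. The right side is then at most $C-\frac{\eta^2}4\int_0^{t_0}\ell\dd t$.

It follows that $\tilde\psi_0\le C$, and that almost maximizing paths have bounded energy on $[0,t_0]$. Multiplying such a path by $\exp(i\alpha(1-t/t_0)_+)$, with $|\alpha|\le1$, changes $A$ by at most $C|\alpha|$. Hence $\operatorname{Lip}\tilde\psi_0\le C$.

For the pair $(\tilde\psi_0,\psi_1)$, we have $X\ge0$ on all paths ending on the closed rays through $\supp\mu_1$. The same argument with time reversed shows that
\[
\tilde\psi_1(\theta):=\inf\big\{A(z)+r(0)^2\tilde\psi_0(\theta(0)):z(1)=e^{i\theta}\big\}
\]
has $W^{1,\infty}$ norm at most $C$, and that $\tilde\psi_1\ge\psi_1$ on $\supp\mu_1$. For $(\lambda,\tilde\psi_0,\tilde\psi_1)$ we now have $X\ge0$ on all paths, and $\int\tilde\psi_1\dd\mu_1-\int\tilde\psi_0\dd\mu_0\ge W$. Integrating $X\ge0$ against $\gamma$ gives the opposite inequality. This proves assertion (1) for finitely supported measures.

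\emph{Step 5: limits.} In the setting of assertion (2), convergent subsequences exist by compactness. The inequality $X\ge0$ passes to the limit for each fixed path. The limit plan $\gamma$ is closed and connects $\mu_0$ to $\mu_1$. Therefore
\[
W\le E(\gamma)\le\lim_n\Big(\int\psi_1^n\dd\mu_1^n-\int\psi_0^n\dd\mu_0^n\Big)=\int\psi_1\dd\mu_1-\int\psi_0\dd\mu_0\le W ,
\]
where the last inequality follows from $X\ge0$. This proves (2). Approximating two convex loops by inscribed polygons then gives (1) in general. \qed

\begin{thebibliography}{99}
\small
\bibitem{BBM} M. Bauer, M. Bruveris and P. W. Michor. Why use Sobolev metrics on the space of curves. In \emph{Riemannian Computing in Computer Vision}. Springer, 2016. arXiv:1502.03229.

\bibitem{BCKKNP} M. Bauer, N. Charon, E. Klassen, S. Kurtek, T. Needham and T. Pierron. Elastic metrics on spaces of Euclidean curves: theory and algorithms. \emph{J. Nonlinear Sci.}, 34:56, 2024.

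\bibitem{BCNN} M. Bauer, N. Charon, T. Needham and M. Nishino. Path constrained unbalanced optimal transport. arXiv:2402.15860, 2024.

\bibitem{BB} P. Bernard and B. Buffoni. Optimal mass transportation and Mather theory. \emph{J. Eur. Math. Soc.}, 9:85--121, 2007.

\bibitem{Bre} Y. Brenier. The least action principle and the related concept of generalized flows for incompressible perfect fluids. \emph{J. Amer. Math. Soc.}, 2:225--255, 1989.

\bibitem{Bru} M. Bruveris. Optimal reparametrizations in the square root velocity framework. \emph{SIAM J. Math. Anal.}, 48:4335--4354, 2016.

\bibitem{CP} N. Charon and T. Pierron. On length measures of planar closed curves and the comparison of convex shapes. \emph{Ann. Global Anal. Geom.}, 60:863--901, 2021.

\bibitem{CI} G. Cristinelli and J. A. Iglesias. Towards sparse optimization over convex loops: Equivalence of Square Root Velocity distance and Wasserstein-Fisher-Rao. arXiv:2603.22009, 2026.

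\bibitem{DF} G. De Philippis and A. Figalli. Partial regularity for optimal transport maps. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.}, 121:81--112, 2015.

\bibitem{LV} L. Lempert and L. Vivas. Geodesics in the space of K\"ahler metrics. \emph{Duke Math. J.}, 162:1369--1381, 2013.

\bibitem{LMS} M. Liero, A. Mielke and G. Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.}, 211:969--1117, 2018.

\bibitem{LoV} G. Loeper and C. Villani. Regularity of optimal transport in curved geometry: the nonfocal case. \emph{Duke Math. J.}, 151:431--485, 2010.

\bibitem{MSJ} W. Mio, A. Srivastava and S. Joshi. On shape of plane elastic curves. \emph{Int. J. Comput. Vis.}, 73:307--324, 2007.

\bibitem{NBNC} M. Nishino, M. Bauer, T. Needham and N. Charon. A Benamou--Brenier proximal splitting method for constrained unbalanced optimal transport. arXiv:2512.09250, 2025.

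\bibitem{Sch} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.

\bibitem{SKJJ} A. Srivastava, E. Klassen, S. H. Joshi and I. H. Jermyn. Shape analysis of elastic curves in Euclidean spaces. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 33:1415--1428, 2011.

\bibitem{YMSM} L. Younes, P. W. Michor, J. Shah and D. Mumford. A metric on shape space with explicit geodesics. \emph{Rend. Lincei Mat. Appl.}, 19:25--57, 2008.
\end{thebibliography}

\end{document}
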